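# Additive summaries of smooth IID models: Posterior concentration faster than \(n^{-1/4}\) gives frequentist coverage at almost all sample sizes

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Approximate Bayesian computing (ABC) and approximate confidence distribution computing (ACC) condition on a summary statistic that is rarely sufficient. The usual proofs that their intervals have nominal coverage need a pivot or a Gaussian approximation to the law of the summary. We show that neither is needed for additive summaries, that is, sums over the observations in an arbitrary commutative semigroup. We consider the zero-tolerance output, IID data from a smooth model, and a locally flat initial distribution that may depend on the data. If the output concentrates at the true parameter faster than \(n^{-1/4}\), then it is an asymptotically exact confidence distribution along a set of sample sizes of density one. Nothing further is assumed about the dimension, moments, density or limit law of the summary. Examples show that the conclusion can fail at the rate \(n^{-1/4}\) itself and that the exceptional sample sizes cannot be removed in general. For a fixed additive summary with concentration at the rate \(n^{-1/2}\), we prove a Bernstein–von Mises theorem along all sample sizes, asking of the model only differentiability in quadratic mean.

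**KEY WORDS:** Approximate Bayesian computing; Bernstein–von Mises theorem; Confidence distribution; Insufficient statistic; Local asymptotic normality.

## 1. Introduction

Likelihood-free methods compare a summary \(S_n\) of the observed data with summaries of simulated data. The accept-reject form of approximate confidence distribution computing (ACC; Thornton and Xie, 2017) has two steps.

[Step 1] Draw \(\theta^*\) from an initial distribution \(r_n(\theta)\), which may depend on the data.

[Step 2] Simulate a data set at \(\theta^*\), and keep \(\theta^*\) if its summary is within a tolerance \(\varepsilon\) of \(S_n\).

Approximate Bayesian computing (ABC) is the case in which \(r_n\) is a prior. Let \(\tilde f_n(s;\theta)\) be the density of the summary, called the \(s\)-likelihood. At zero tolerance, a retained value \(\theta_{\rm ACC}\) has density

\[
q_n(\theta)\propto r_n(\theta)\,\tilde f_n(S_n;\theta). \tag{1}
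\]

All our results concern this output.

Thornton and Xie argued that (1) gives valid frequentist inference even when \(S_n\) is far from sufficient. Their argument takes one of two routes. The first places smoothness and concavity conditions on the \(s\)-likelihood, which is unknown in applications. The second requires a pivot. This leaves open whether there is a general reason for (1) to be calibrated, one that does not depend on knowing the law of the summary.

We give such a reason for additive summaries of IID data. For a fixed summary, a smooth model and a locally flat \(r_n\), what can be guaranteed is determined by the rate at which the output concentrates.

| Size of \(\theta_{\rm ACC}-\theta_0\) | Conclusion |
|---|---|
| \(O_P(n^{-1/2})\) | The output is asymptotically Gaussian and calibrated along all \(n\) (Theorem 3). |
| \(o_P(n^{-1/4})\) | The output is asymptotically calibrated along a set of \(n\) of density one (Corollary 2). Exceptional \(n\) can occur (Section 3.3). |
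| \(O_P(n^{-1/4})\) | Coverage can be arbitrarily small for all large \(n\) (Section 3.2). |

### 1.1 Confidence Distributions and Matching

A data-dependent distribution is a confidence distribution (CD) for a scalar parameter if its distribution function, evaluated at the true value, is uniform under repeated sampling (Xie and Singh, 2013). For the parameter \(\lambda^T\theta\), the quantity that should be uniform is

\[
H_{n,\lambda}=P(\lambda^T\theta_{\rm ACC}\le\lambda^T\theta_0\mid \text{data}).
\]

Thornton and Xie obtain CDs by matching the law of a function of \(\theta_0\) with that of a function of \(\theta_{\rm ACC}\). We use a version of this idea that treats many functions at once. It asks that the density \(q_n\) look the same from \(\theta_0\) as it does from one of its own draws.

**Definition 1:** Let \(\mathcal F\) be the class of maps \(\Phi\) from probability densities on \(\mathbb R^p\) to \([0,1]\) such that \(|\Phi(q)-\Phi(q')|\le\|q-q'\|_1\). The *matching error* at \(\theta_0\) is

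\[
d_n=\sup_{\Phi\in\mathcal F}\big|E\Phi\{q_n(\theta_0+\cdot)\}-E\Phi\{q_n(\theta_{\rm ACC}+\cdot)\}\big|,
\]

where the data are generated under \(\theta_0\).

**LEMMA 1:** (a) For every \(\lambda\ne0\) and \(x\in[0,1]\),

\[
|P(H_{n,\lambda}\le x)-x|\le2\sqrt{d_n}.
\]

(b) Fix \(V\in\mathcal F\) and \(\eta>0\). Let \(c_n\) be the \((1-\alpha)\)-quantile of \(V\{q_n(\theta_{\rm ACC}+\cdot)\}\) given the data. Along any sequence on which \(d_n\to0\), the region \(\{\theta:V\{q_n(\theta+\cdot)\}\le c_n+\eta\}\) has coverage at least \(1-\alpha-o(1)\).

Part (a) gives marginal intervals in the presence of nuisance parameters. Part (b) gives joint regions. For instance, \(V(q)\) may be one minus the halfspace depth of the origin under \(q\).

### 1.2 Additive Summaries

**Definition 2:** A summary is *additive* if

\[
S_n=g(X_1)\oplus\cdots\oplus g(X_n),
\]

where \(g\) is a measurable map into a standard Borel space and \(\oplus\) is a measurable, associative and commutative operation on that space.

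Ordinary addition gives sample moments, histograms, frequency spectra pooled over independent loci, auxiliary scores at a fixed value, and the pooling layer of a permutation-invariant neural network. Other operations give maxima, set unions and capped counters. Countably many additive summaries together form an additive summary. A one-to-one function of \(S_n\) has the same output (1), so the sample mean and covariance matrix are also covered. The sample median is not additive.

### 1.3 Related Work

Nominal coverage of ABC and ACC was established by Frazier et al. (2018), Li and Fearnhead (2018) and Thornton, Li and Xie (2023). These results take a summary of fixed dimension and assume a central limit theorem with a local refinement, or else a pivot. Lawless et al. (2023) study summaries whose components converge at different rates. Earlier, Clarke and Ghosh (1995) and Yuan and Clarke (2004) proved asymptotic normality of the posterior given a mean or another asymptotically normal statistic, using local limit theory. Le Cam and Yang (1988) studied when local asymptotic normality survives a loss of information. Theorem 1 below uses no approximation to the law of the summary. In Theorem 3, local asymptotic normality is a conclusion that holds for every fixed additive summary.

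A different literature obtains coverage by estimating critical values and inverting tests (e.g., Dalmasso et al., 2024; Cabezas et al., 2024). We study the output (1) without recalibration.

Several of our ideas have precedents. Exact coverage in invariant models is classical (Hora and Buehler, 1966), and Le Cam (1986) shows that limit experiments are translation invariant at almost every parameter. The property \(d_n=0\) is a form of mass-stationarity (Last and Thorisson, 2009). Averaging the decrease of a bounded information quantity is a familiar device, as in the entropy decrement argument of Tao (2016). The use of subadditivity of Fisher information follows Brown (1982) and Barron (1986). Additive summaries are essentially the summarizing statistics of Freedman (1962).

### 1.4 Notation and Outline

The observations \(X_1,X_2,\ldots\) are IID on a standard Borel space. Their density \(f_\theta(x)\) is jointly measurable, and \(\theta\) ranges over an open set \(\mathcal P\subset\mathbb R^p\). The laws of \(S_n\) are then dominated, and we take \(\tilde f_n\) jointly measurable. We assume that (1) can be normalized. Unless a subscript indicates otherwise, data are generated under \(\theta_0\). We write \(B_\rho\) for the closed ball of radius \(\rho\) about the origin, and \(C\) for a constant that may change from line to line.

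Section 2 states the guarantees and Section 3 gives examples and counterexamples. Section 4 concludes. Proofs of the numbered results are in the Appendix.

## 2. Frequentist Guarantees for Additive Summaries

We begin with an informal account of a simple case. Suppose the data are independent Poisson counts and the parameter is their mean vector \(\mu\). Adding independent counts with mean \(\mu'\ge0\) translates the parameter by \(\mu'\). If the summary is additive, this can be done from the summary alone, so translation in a positive direction can only lose information.

There is a limited amount of information to lose, and so most short translations lose almost none. At such places the posterior, viewed from the true value, has nearly the same law at all neighboring parameters. Bayes' theorem makes coverage correct on average over those parameters. Coverage must therefore be nearly correct at each of them.

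In a general model, a change in \(\theta\) becomes a positive direction once it is combined with a small increase in sample size. Two conditions allow us to make this precise.

**Condition 1:** On a ball \(\mathcal P_0\) about \(\theta_0\), \(f_\theta(x)\) is positive and twice continuously differentiable in \(\theta\). The gradient and Hessian of \(\log f_\theta(x)\) are bounded in norm on \(\mathcal P_0\) by a function \(F(x)\ge1\), and \(\sup_{\theta\in\mathcal P_0}E_\theta F(X_1)^k<\infty\) for every \(k\).

A *scale* is a positive, eventually nonincreasing sequence \(w_n\) with \(w_n\le Cw_{2n}\).

**Condition 2:** The function \(r_n\) is *flat at the scale* \(w_n\). That is, \(r_n(\theta_0)>0\) with probability tending to one and, for every \(R<\infty\),

\[
\sup_{|h|\le Rw_n}\left|\frac{r_n(\theta_0+h)}{r_n(\theta_0)}-1\right|\to0\quad\text{in probability}.
\]

Neither condition involves the \(s\)-likelihood. Put

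\[
\tau_n=P(|\theta_{\rm ACC}-\theta_0|>w_n),
\]

and let \(I_N\) be the set of integers in \([N,N+N^{9/10}]\).

**THEOREM 1:** Suppose Conditions 1 and 2 hold with \(w_n=o(n^{-1/4})\). There is a sequence \(\delta_N\to0\) such that every additive summary satisfies

\[
\frac1{|I_N|}\sum_{n\in I_N}d_n\ \le\ \frac{12}{|I_N|}\sum_{n\in I_N}\tau_n+\delta_N. \tag{2}
\]

Since \(\delta_N\) does not depend on the summary, a different summary, of any dimension, may be used for each \(N\). It must be the same throughout \(I_N\).

**COROLLARY 2:** Under the conditions of Theorem 1, fix an additive summary for which \(\tau_n\to0\).

(a) There is a set of sample sizes of natural density one along which \(d_n\to0\). Along this set, ACC gives an asymptotically exact CD for \(\lambda^T\theta\), uniformly over \(\lambda\neq0\) and over confidence levels.

(b) Let \(\psi\) be a twice continuously differentiable real function with \(\nabla\psi(\theta_0)\ne0\). The conditional law of \(\psi(\theta_{\rm ACC})\) is an asymptotically exact CD for \(\psi(\theta)\) along a set of density one.

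The corollary holds at each \(\theta_0\) satisfying its assumptions. The exceptional sample sizes may depend on \(\theta_0\) and, in part (b), on \(\psi\).

### 2.1 The Root-\(n\) Case

At the usual parametric rate there are no exceptional sample sizes, and less smoothness is needed.

**THEOREM 3:** Suppose the model is differentiable in quadratic mean at \(\theta_0\), with score \(\dot\ell\). Fix any additive summary and put

\[
\Delta_n=n^{-1/2}E\Big\{\sum_{i=1}^n\dot\ell(X_i)\,\Big|\,S_n\Big\}.
\]

(a) The matrices \(\operatorname{Var}(\Delta_n)\) converge to a limit \(J\), and \(\Delta_n\xrightarrow{d}N(0,J)\). For every \(h\in\mathbb R^p\),

\[
\log\frac{\tilde f_n(S_n;\theta_0+h/\sqrt n)}{\tilde f_n(S_n;\theta_0)}=h^T\Delta_n-\tfrac12h^TJh+o_P(1).
\]

(b) Suppose also that \(r_n\) is flat at the scale \(n^{-1/2}\) and that \(\sqrt n(\theta_{\rm ACC}-\theta_0)=O_P(1)\). Then \(J\) is nonsingular, and the conditional law of \(\sqrt n(\theta_{\rm ACC}-\theta_0)\) is within \(o_P(1)\) of \(N(J^{-1}\Delta_n,J^{-1})\) in total variation. In particular, \(d_n\to0\) along all \(n\).

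The matrix \(J\) need not be the one suggested by a central limit theorem for \(S_n\). If \(g\) takes the values \(0\), \(1\) and \(\sqrt2\), its sum determines all three cell counts, and \(J\) is the information in those counts.

### 2.2 Guidelines for Checking the Conditions

Condition 1 does not require a tractable likelihood for the observed data. One may take \(X_i\) to be the full record of random draws that the simulator makes for unit \(i\). An additive summary of the observed units is an additive summary of these records, with the same \(s\)-likelihood. The same remark applies to differentiability in quadratic mean.

A prior that is continuous and positive at \(\theta_0\) satisfies Condition 2 at every scale tending to zero. For a data-dependent choice, take \(r_n(\theta)\propto k\{n^{1/4}(\theta-\tilde\theta_n)\}\), where \(k\) is a continuous positive density and \(\tilde\theta_n-\theta_0=O_P(n^{-1/4})\). This is flat at every scale \(o(n^{-1/4})\), even if \(\tilde\theta_n\) uses the whole sample. Its width is that of root-\(n\) estimators computed on batches of size \(\sqrt n\), the batch size recommended by Thornton and Xie.

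Concentration can be checked from a part of the summary, whatever the remaining components are.

**PROPOSITION 4:** Fix an additive summary, and let \(r_n=\pi\) be a bounded, continuous, positive prior density on \(\mathcal P\).

(a) Suppose that, for almost every \(\theta\), Condition 1 holds at \(\theta\) and an estimator \(\hat\theta_n(S_n)\) satisfies \(\hat\theta_n-\theta=o_{P_\theta}(n^{-1/4})\). Writing \(d_n(\theta)\) for the matching error at \(\theta\), we have

\[
\frac1N\sum_{n\le N}\int d_n(\theta)\pi(\theta)\,d\theta\to0.
\]

(b) Suppose the model is differentiable in quadratic mean at \(\theta_0\), and \(S_n\) determines the average of a finite-dimensional vector \(u(X_i)\) with mean \(b(\theta)\). Assume, for some \(c>0\) and \(k\), that

\[
|b(\theta)-b(\theta_0)|\ge c\min(1,|\theta-\theta_0|),\qquad \sup_\theta E_\theta|u(X_1)-b(\theta)|^k<\infty.
\]

If \(k\ge2\) and \(k>p\), then \(\sqrt n(\theta_{\rm ACC}-\theta_0)=O_P(1)\). If \(p=1\) and \(k>5/3\), then \(\tau_n\to0\) with \(w_n=n^{-a}\) for some \(a>1/4\).

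The estimator in (a) exists whenever \(S_n\) determines such an average \(\bar u\), with \(E_\theta|u(X_1)|^{4/3}<\infty\) for all \(\theta\) and \(|b(\theta)-b(\theta')|\ge c|\theta-\theta'|\). Indeed, the Marcinkiewicz–Zygmund strong law gives \(\bar u-b(\theta)=o(n^{-1/4})\), and we may minimize \(|\bar u-b(\cdot)|\) to within \(1/n\).

## 3. Examples

### 3.1 Cauchy Data with an Infinite-Variance Summary

Let \(X_i\sim\text{Cauchy}(\theta,1)\), with a uniform prior on a bounded interval. Take

\[
S_n=\sum_{i=1}^n\operatorname{sign}(X_i)|X_i|^\kappa,\qquad 1/2<\kappa<3/5.
\]

The summands have infinite variance and do not form a location family. Condition 1 holds with constant \(F\). The summands have uniformly bounded moments of some order above \(5/3\), and their mean has derivative \(\kappa E_\theta|X_1|^{\kappa-1}\), which is bounded away from zero.

By Proposition 4(b) and Corollary 2, ACC intervals have asymptotically exact coverage at every \(\theta_0\), along a set of sample sizes of density one. The averaged conclusion of Proposition 4(a) holds on the wider range \(1/2<\kappa<3/4\).

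### 3.2 Failure at the Rate \(n^{-1/4}\)

Let \(p=2\), and let an observation be

\[
X=(\theta_1+\theta_2^2+Z_1,\ \theta_2+Z_2,\ \xi).
\]

Here \(Z_1,Z_2\) are standard normal, \(\xi\) is symmetric stable of index \(4/3\), and the three are independent. Condition 1 holds everywhere. Take the ordinary sum of \(g(x)=(x_1,x_2+cx_3)\), which has finite moments of every order below \(4/3\). Then

\[
S_n/n=(\theta_1+\theta_2^2+n^{-1/2}Z,\ \theta_2+n^{-1/4}\zeta_n),
\]

where \(Z\) is standard normal and \(\zeta_n\) is independent of it, with the law of \(c\xi+n^{-1/4}Z_2\).

Take \(r_n\equiv1\). The map \(\theta\mapsto(\theta_1+\theta_2^2,\theta_2)\) has unit Jacobian. Hence \(\theta_{\rm ACC}\) is obtained by solving the last display for \(\theta\), with an independent copy \((Z',\zeta_n')\) in place of \((Z,\zeta_n)\). It follows that \(\theta_{\rm ACC}-\theta_0=O_P(n^{-1/4})\) and that, for \(\lambda=(1,2\theta_{02})^T\),

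\[
\sqrt n\,\lambda^T(\theta_{\rm ACC}-\theta_0)=Z-Z'-(\zeta_n-\zeta_n')^2.
\]

Therefore

\[
E(1-H_{n,\lambda})\to\epsilon(c)=P\{Z-Z'>c^2(\xi-\xi')^2\}.
\]

By Markov's inequality, the equal-tailed \(1-\alpha\) interval for \(\lambda^T\theta\) has coverage at most \(2\epsilon(c)/\alpha+o(1)\). This is arbitrarily small for large \(c\). A bounded, continuous, positive prior changes the output by \(o_P(1)\) in total variation and gives the same conclusion.

Thus at every \(\theta_0\) some linear function is badly covered. The rate in Corollary 2 cannot be relaxed to \(O(n^{-1/4})\), and the moment order \(4/3\) following Proposition 4 cannot be lowered.

### 3.3 Exceptional Sample Sizes

Let an observation be a sequence \((Y_j)_{j\ge1}\) of independent Poisson variables with means \(\theta/j!\). Take \(\theta_0=1\) and the uniform prior on \((1/2,2)\). Condition 1 holds.

Choose multiples \(n_j\) of \(j!\) with \(n_j\ge4e^{(j+1)!}\) and \(n_{j+1}\ge8n_j\), and put \(c_j=n_j/j!\). The summary is the sequence of capped counters

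\[
C_j=\min\Big(c_j,\sum_{i\le n}Y_{ij}\Big),
\]

which is additive under capped addition.

The output concentrates at nearly the root-\(n\) rate. Let \(k\) be the least index with \(n_k\ge4n\), so that \(k!\le\log n\) for large \(n\). Put \(w_n=n^{-1/2}\log^2n\). By Chernoff's bound, \(k!\,C_k/n\) is within \(w_n/2\) of \(\theta\) with probability \(1-o(n^{-1/2})\), uniformly in \(\theta\). Inequality (A.8) in the Appendix then gives \(\tau_n\to0\).

Now take \(n=n_j\). By Chernoff's bound, the counters below \(j\) are all full with probability tending to one, uniformly in \(\theta\). Under \(\theta_0\), with probability tending to one none above \(j\) is full, while counter \(j\) is full with probability tending to \(1/2\). When exactly the first \(j\) counters are full,

\[
q_n(\theta)\propto\{1+o(1)\}\,\theta^Ye^{-M\theta}\,P\{\text{Poisson}(c_j\theta)\ge c_j\}.
\]

Here \(Y=\sum_{k>j}C_k\) and \(M=n_j\sum_{k>j}1/k!\). We have \(M\to\infty\), \(M=o(c_j)\) and \(Y=M+O_P(\sqrt M)\).

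In the variable \(z=\sqrt M(\theta-1)\), the gamma factor is asymptotically normal with unit variance and mean \(O_P(1)\). The last factor tends to \(\mathbb I\{z>0\}\) for \(z\ne0\). So the output puts vanishing mass below \(\theta_0\) on this event. Along \(n_j\), an equal-tailed interval of any fixed level has coverage at most \(1/2+o(1)\).

## 4. Discussion

For additive summaries of smooth IID models, calibration of ACC can be deduced from concentration of its output. This supports the view of Thornton and Xie that sufficiency matters for efficiency and is not needed for validity. It also locates a limit of that view at the rate \(n^{-1/4}\), where the curvature of the model becomes comparable to sampling error.

The results are asymptotic, and the proof gives no useful numerical bound at moderate \(n\). They concern zero tolerance and say nothing about the cost of approximating (1), which can be large for a rich summary. They require independent units, so they do not cover a single dependent realization such as the tuberculosis outbreak analyzed by Thornton and Xie. Finally, Section 3.3 uses capped addition. We do not know whether exceptional sample sizes can occur for an ordinary sum of fixed finite dimension.

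## Appendix

**Proof of Lemma 1:** (a) Let \(\varphi\) take values in \([0,1]\) and have Lipschitz constant \(1/\eta\), where \(0<\eta\le1\). The map \(\Phi(q)=\eta\,\varphi(\int_{\lambda^Th\le0}q)\) belongs to \(\mathcal F\). By the probability integral transform,

\[
\Big|E\varphi(H_{n,\lambda})-\int_0^1\varphi\Big|\le d_n/\eta.
\]

Approximate the indicator of \([0,x]\) from above and below by linear ramps of width \(\eta\). The error is at most \(\eta+d_n/\eta\), and we optimize over \(\eta\).

(b) Let \(\varphi\) increase linearly from 0 at \(-\eta\) to 1 at 0, and be constant elsewhere. The functional

\[
G(q)=\int\varphi\big[V\{q(h+\cdot)\}-V(q)\big]q(h)\,dh
\]

is Lipschitz in \(L^1\). If the region misses \(\theta_0\), then \(G\{q_n(\theta_0+\cdot)\}\le\alpha\). Also, \(G\{q_n(\theta_{\rm ACC}+\cdot)\}\) is at least the conditional upper-tail \(p\)-value of \(V\{q_n(\theta_{\rm ACC}+\cdot)\}\). It is therefore at most \(x\) with probability at most \(x\). Composing \(G\) with a ramp from \(\alpha\) to \(\alpha+\eta'\) bounds the probability of a miss by \(\alpha+\eta'+O(d_n)\), for every fixed \(\eta'>0\). ∎

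The proof of Theorem 1 uses the following bound twice.

**LEMMA 2:** Let \(\Xi\) be a Poisson process with finite intensity measure \(\mu\). For \(v\) in the unit ball of \(\mathbb R^d\), let \(e_v(x)\) be continuously differentiable in \(v\), with \(e_0=0\) and \(|\nabla_ve_v|\le G\). Suppose \(\sup G\le\delta\le1/2\) and \(\int G^2d\mu\le\delta^2\). Let

\[
\Lambda_v=\exp\Big(-\int e_v\,d\mu\Big)\prod_{x\in\Xi}\{1+e_v(x)\}
\]

be the likelihood ratio of the intensity \((1+e_v)\mu\) to \(\mu\). Then, for every integer \(k\ge1\),

\[
E\sup_v|\Lambda_v-1|^k\le C_{k,d}\,\delta^k.
\]

**Proof:** Since \(|e_v|\le G\),

\[
E\Lambda_v^{2k}=\exp\int\{(1+e_v)^{2k}-1-2ke_v\}\,d\mu\le C_k.
\]

Put \(\chi=\partial_je_v/(1+e_v)\), so that \(|\chi|\le2G\). Then

\[
\partial_j\log\Lambda_v=\int\chi\,d(\Xi-\mu)-\int\chi e_v\,d\mu.
\]

This variable has mean at most \(2\delta^2\) in absolute value. For \(l\ge2\), its \(l\)th cumulant \(\int\chi^ld\mu\) is at most \((2\delta)^l\) in absolute value. Its moment of order \(2k\) is therefore at most \(C\delta^{2k}\), and Cauchy–Schwarz gives \(E|\nabla\Lambda_v|^k\le C\delta^k\).

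For \(k>d\), Morrey's inequality states that \(\sup_v|\Lambda_v-\Lambda_0|^k\le C\int|\nabla\Lambda_v|^kdv\). Since \(\Lambda_0=1\), this proves the claim. Smaller \(k\) follow from Jensen's inequality. ∎

**Proof of Theorem 1:** Take \(\theta_0=0\) and let \(N\to\infty\). All constants and all \(o(1)\) and \(o_P(1)\) terms below are uniform over summaries. We shall couple the ACC output with an exact Bayesian posterior, recentered at the parameter that generated its data.

*Step 1: Poisson models.* By Condition 2, the bound \(w_N\le Cw_{2N}\) and a diagonal argument, we can choose \(\rho=\rho_N\) with \(\rho/w_N\to\infty\) and \(\rho=o(N^{-1/4})\) such that

\[
\sup_{|h|\le2\rho}|r_n(h)/r_n(0)-1|\to0
\]

in probability, uniformly over \(N\le n\le2N\). Write \(B=B_{2\rho}\), and let \(\langle\cdot\rangle\) denote the average over \(h\in B\). Put

\[
\mathcal X_N=\{x:F(x)\le N^{1/100}\},\qquad W=N^{4/5},\qquad D_h=N(f_h-f_0).
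\]

For large \(N\) and \(|h|\le4\rho\), we have \(f_h\le2f_0\) on \(\mathcal X_N\). Hence, on that set,

\[
|\nabla f_h|\le2Ff_0,\qquad\|\nabla^2f_h\|\le4F^2f_0,\qquad|D_h|\le2N|h|Ff_0\le Wf_0. \tag{A.1}
\]

By Markov's inequality,

\[
\sup_{|h|\le4\rho}P_h(X_1\notin\mathcal X_N)=O(N^{-k})\quad\text{for every }k. \tag{A.2}
\]

For a finite configuration \(\Xi\) of points, let \(T(\Xi)\) consist of the number of points \(|\Xi|\) and the sum \(\bigoplus_{x\in\Xi}g(x)\). We adjoin an identity element for the empty sum. Let \(\mathbb P[\mu]\) be the law of \(T(\Xi)\) when \(\Xi\) is a Poisson process on \(\mathcal X_N\) with intensity function \(\mu\).

To fix versions of all densities, choose a regular conditional distribution of \(\Xi\) given \(T\) under the intensity \(Nf_0\). Let \(z[\mu]\) be the integral, against this conditional distribution, of the Poisson likelihood ratio of \(\mu\) to \(Nf_0\). Then \(z[\mu]\) is a density of \(\mathbb P[\mu]\) with respect to \(\mathbb P[Nf_0]\).

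*Step 2: A monotone measure of information.* Call \(\mu\) admissible if \(Nf_0\le\mu\le2Nf_0\). With \(\beta=1-1/\log N\), define

\[
m_h^\mu=\frac{z[\mu+D_h]}{z[\mu]},\qquad\phi(\mu)=-E_{\mathbb P[\mu]}\log\langle(m_h^\mu)^\beta\rangle.
\]

Jensen's inequality gives \(\phi\ge0\).

The ball \(B'=B\cap B_{1/N}\) occupies a fraction at least \(N^{-p}\) of \(B\). For \(h\in B'\), data processing and (A.1) bound the Kullback–Leibler divergence \(-E\log m_h^\mu\) by \(\int D_h^2/\mu\le C/N\). Restricting the average to \(B'\) and using Jensen's inequality again gives

\[
0\le\phi(\mu)\le p\log N+1. \tag{A.3}
\]

Pinsker's inequality gives \(E|m_h^\mu-1|\le CN^{-1/2}\) on \(B'\). Hence

\[
\mathbb P[\mu]\big(\langle m_h^\mu\rangle\ge N^{-p}/2\big)\to1, \tag{A.4}
\]

uniformly over admissible \(\mu\).

Let \(\mu\le\mu'\) be admissible. Let \(\Xi\) have intensity \(\mu\), and form \(\Xi'\) by adding an independent process of intensity \(\mu'-\mu\). Write

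\[
T=T(\Xi),\quad T'=T(\Xi'),\quad m_h=m_h^\mu(T),\quad m_h'=m_h^{\mu'}(T').
\]

By additivity, \(T'\) is obtained from \(T\) by a Markov kernel. That same kernel takes \(\mathbb P[\mu+D_h]\) to \(\mathbb P[\mu'+D_h]\) for every \(h\). Consequently \(m_h'=E(m_h\mid T')\), and \(R_h=m_h/m_h'\) has conditional mean one given \(T'\).

Let \(\pi_\beta\) and \(\pi_1\) be the probability densities on \(B\) proportional to \((m_h')^\beta\) and \(m_h'\). For \(\beta\ge1/2\), the weighted arithmetic–geometric mean inequality gives \(R^\beta\le(2\beta-1)R+2(1-\beta)\sqrt R\). Using also \(-\log y\ge1-y\), we obtain

\[
\begin{aligned}
\phi(\mu)-\phi(\mu')&=-E\log\int R_h^\beta\,\pi_\beta(h)\,dh\\
&\ge E\int\{1-R_h^\beta+\beta(R_h-1)\}\,\pi_\beta(h)\,dh\\
&\ge(1-\beta)\,E\int(\sqrt{R_h}-1)^2\,\pi_\beta(h)\,dh.
\end{aligned}
\]

In particular, \(\phi\) is nonincreasing in \(\mu\).

We now replace \(\pi_\beta\) by \(\pi_1\). On configurations with at most \(3N\) points, (A.1) shows that the Poisson log-likelihood of \(\mu'+D_h\) is \(N^2\)-Lipschitz in \(h\). Since \(T'\) records the number of points, \(\log m_h'\) is also \(N^2\)-Lipschitz when \(|\Xi'|\le3N\). The points of \(B\) within \(N^{-2}\) of a given \(h\in B\) occupy a fraction at least \(N^{-2p}\) of \(B\). Thus \(m_h'\le eN^{2p}\langle m'\rangle\).

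Since \(\langle(m')^\beta\rangle\le\langle m'\rangle^\beta\), it follows that

\[
\frac{\pi_1(h)}{\pi_\beta(h)}\le\Big(\frac{m_h'}{\langle m'\rangle}\Big)^{1-\beta}\le e^{2p+1}.
\]

Therefore

\[
E\left[\mathbb I\{|\Xi'|\le3N\}\frac{\int_B(\sqrt{m_h}-\sqrt{m_h'})^2\,dh}{\int_Bm_h'\,dh}\right]\le e^{2p+1}(\log N)\{\phi(\mu)-\phi(\mu')\}. \tag{A.5}
\]

*Step 3: The coupling.* Draw \(t\) uniformly from \([N,N+N^{9/10}]\) and then \(\nu\sim\text{Poisson}(t)\), independently of the observations. We have \(P(\nu=n)\le N^{-9/10}\) for each \(n\), and \(P(\nu\in I_N)\to1\). So the law of \(\nu\) is within \(o(1)\) in total variation of the uniform law on \(I_N\).

Let \(\Xi\) consist of those of \(X_1,\ldots,X_\nu\) that lie in \(\mathcal X_N\). Given \(t\), it is a Poisson process of intensity \(tf_0\). By (A.2), \(T=T(\Xi)\) equals \((\nu,S_\nu)\) with probability tending to one.

Independently draw \(v\) uniformly from \(B_\rho\). Form \(\Xi'\) by adding to \(\Xi\) an independent process of intensity \(Wf_0+D_v\), which is nonnegative by (A.1). Put \(T'=T(\Xi')\) and

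\[
\mu_u=(t+W)f_0+D_u.
\]

Given \((t,v)\), the process \(\Xi'\) has intensity \(\mu_v\), and \(tf_0\le\mu_v\le(t+2W)f_0\). Monotonicity, integration over \(t\) and (A.3) give

\[
E\{\phi(tf_0)-\phi(\mu_v)\}\le E\big[\phi(tf_0)-\phi\{(t+2W)f_0\}\big]\le\frac{2W(p\log N+1)}{N^{9/10}}.
\]

The right side is \(o(1/\log N)\).

Let \(q^{(1)}\) and \(q^{(2)}\) be the probability densities on \(B\) proportional to \(m_h^{tf_0}(T)\) and \(m_h^{\mu_v}(T')\). Their \(L^1\) distance is at most four times the square root of the ratio in (A.5). Hence

\[
\|q^{(1)}-q^{(2)}\|_1=o_P(1).
\]

*Step 4: Comparison with the ACC output.* Put \(a=N/t\), so that \(0\le1-a\le N^{-1/10}\). For \(h\in B\),

\[
tf_{ah}-(tf_0+D_h)=N\int_0^1h^T(\nabla f_{yah}-\nabla f_{yh})\,dy.
\]

By (A.1), the ratio \(e\) of this difference to \(tf_0+D_h\) satisfies \(|e|\le CN^{-1/10}\rho^2F^2\) on \(\mathcal X_N\). Apply Lemma 2 to the family \(ye\), \(|y|\le1\), with \(\delta=CN^{-1/10}\). The likelihood ratio \(\Lambda\) of \(tf_{ah}\) to \(tf_0+D_h\) then satisfies \(E|\Lambda-1|^k=O(N^{-k/10})\) under the latter intensity, for every \(k\). Consequently,

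\[
E(|\Lambda-1|-N^{-1/20})_+=O(N^{-k})\quad\text{for every }k.
\]

Consider the law of \((\nu,S_\nu)\), given \(t\), when the observations have parameter \(ah\). By (A.2) it is within \(O(N^{-k})\) of \(\mathbb P[tf_{ah}]\) in total variation. Let \(\tilde m_h\) be the density of its absolutely continuous part with respect to \(\mathbb P[tf_0]\). The last two bounds give

\[
E\big(|\tilde m_h-m_h^{tf_0}|-N^{-1/20}m_h^{tf_0}\big)_+=O(N^{-k}),
\]

uniformly in \(h\) and \(t\). Taking \(k>p\) and using (A.4), we get

\[
\langle|\tilde m_h-m_h^{tf_0}|\rangle\big/\langle m_h^{tf_0}\rangle=o_P(1).
\]

The law of \(\nu\) does not depend on the parameter. So, as a function of \(h\), \(\tilde m_h(T)\) is proportional to \(\tilde f_\nu(S_\nu;ah)\) almost everywhere on the event \(T=(\nu,S_\nu)\).

Let \(q^{(0)}(h)=a^pq_\nu(ah)\) be the ACC output at sample size \(\nu\), dilated by \(1/a\). Let \(\bar q\) be \(q^{(0)}\) conditioned on \(B\). The choice of \(\rho\) now gives

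\[
\|\bar q-q^{(1)}\|_1=o_P(1).
\]

Put \(\hat\tau=\int_{|\theta|>w_\nu}q_\nu\) and \(w=2w_N\). When \(\nu\in I_N\) we have \(aw\ge w_\nu\), and so

\[
\|q^{(0)}-\bar q\|_1\le2\hat\tau,\qquad\int_{|h|>w}\bar q\le\hat\tau. \tag{A.6}
\]

*Step 5: Comparison with an exact posterior.* For \(u\in B_{3\rho}\) and \(y\in B_\rho\), write

\[
\mu_y+D_{u-y}=(1+e_{y,u})\mu_u,\qquad e_{y,u}=\frac{D_y+D_{u-y}-D_u}{\mu_u}.
\]

Then \(e_{0,u}=0\), and (A.1) gives \(|\nabla_ye_{y,u}|\le C\rho F^2\). After rescaling \(y\) by \(\rho\), Lemma 2 applies with

\[
\delta=C\sqrt N\rho^2\to0.
\]

This is the step that requires the rate \(o(n^{-1/4})\).

Passing to conditional expectations given the summary, we find that

\[
\gamma_u=\sup_{y\in B_\rho}\big|z[\mu_y+D_{u-y}]-z[\mu_u]\big|\quad\text{satisfies}\quad\int\gamma_u\,d\mathbb P[Nf_0]\le C\delta.
\]

Let \(q^{(3)}\) be the density on \(B\) proportional to \(z[\mu_{v+h}](T')\). Recall that \(q^{(2)}\) is proportional to \(z[\mu_v+D_h](T')\). Put \(Z=\int_{B_\rho}z[\mu_u]\,du\). Since \(B_\rho\subset v+B\subset B_{3\rho}\),

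\[
\|q^{(2)}-q^{(3)}\|_1\le\frac2{Z(T')}\int_{B_{3\rho}}\gamma_u(T')\,du.
\]

Given \(t\), the density of \(T'\) is \(Z/\operatorname{vol}(B_\rho)\). The right side therefore has expectation at most \(2\cdot3^pC\delta\), which tends to zero.

The posterior density of \(v\) given \((t,T')\) is

\[
\pi'(u)=z[\mu_u](T')\,\mathbb I\{u\in B_\rho\}/Z(T').
\]

Put \(q^{(4)}=\pi'(v+\cdot)\). This is \(q^{(3)}\) conditioned on \(B_\rho-v\). Because \(w/\rho\to0\), that set contains \(B_w\) with probability tending to one. We have shown that \(\|\bar q-q^{(3)}\|_1=o_P(1)\), so (A.6) gives \(\|q^{(3)}-q^{(4)}\|_1\le2\hat\tau+o_P(1)\). Altogether,

\[
E\|q^{(0)}-q^{(4)}\|_1\le4E\hat\tau+o(1)=\frac4{|I_N|}\sum_{n\in I_N}\tau_n+o(1). \tag{A.7}
\]

*Step 6: Returning to individual sample sizes.* Let \(K=|\Xi'|-|\Xi|\). Given \((t,v,\Xi')\), this is a sum of independent Bernoulli variables, one for each point \(x\) of \(\Xi'\), with means

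\[
\frac{Wf_0(x)+D_v(x)}{\mu_v(x)}\le\frac{2W}N.
\]

Let \(\kappa\) be the sum of these means. A sum of independent Bernoulli variables is within its largest success probability, in total variation, of the Poisson law with the same mean (Barbour and Hall, 1984).

Given \((t,v)\), the variable \(\kappa\) has mean \(W+o(1)\) by (A.2), and variance \(O(W^2/N)\). The Poisson laws with means \(\kappa\) and \(W\) are within \(|\kappa-W|/\sqrt W\) in total variation, and this has expectation \(o(1)\). Thus, at a cost of \(o(1)\) in the joint law of \((t,v,\Xi',K)\), we may replace \(K\) by an independent \(K^\circ\sim\text{Poisson}(W)\).

For \(\Phi\in\mathcal F\), define

\[
\Gamma_\Phi(q)=\Phi(q)-\int\Phi\{q(h+\cdot)\}q(h)\,dh.
\]

This functional is bounded by one and is 3-Lipschitz in \(L^1\). Its second term is unchanged when \(q\) is translated.

The class \(\mathcal F\) is closed under \(\Phi\mapsto1-\Phi\). So for each \(n\in I_N\) we can choose \(\Phi_n\) with \(E\Gamma_{\Phi_n}(q_n)\ge d_n-1/N\). Put \(\Phi_n=0\) for all other integers. Let \(\Gamma_{n,a}\) be the functional \(\Gamma\) associated with the map \(q\mapsto\Phi_n\{a^{-p}q(\cdot/a)\}\), which is also in \(\mathcal F\). Then \(\Gamma_{\Phi_\nu}(q_\nu)=\Gamma_{\nu,a}(q^{(0)})\). With \(\nu^\circ=|\Xi'|-K^\circ\), we obtain

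\[
\begin{aligned}
\frac1{|I_N|}\sum_{n\in I_N}d_n&\le E\Gamma_{\nu,a}(q^{(0)})+o(1)\\
&\le E\Gamma_{\nu^\circ,a}(q^{(4)})+3E\|q^{(0)}-q^{(4)}\|_1+o(1).
\end{aligned}
\]

Given \((t,T',K^\circ)\), the indices \(\nu^\circ\) and \(a\) are fixed and \(v\) has density \(\pi'\). Since \(q^{(4)}=\pi'(v+\cdot)\), the first expectation on the last line is zero. Now (A.7) gives (2). ∎

**Proof of Corollary 2:** (a) Partition the positive integers into consecutive blocks of the form \(I_N\). By (2), the Cesàro means of \(d_n\) tend to zero. A bounded nonnegative sequence with this property tends to zero along a set of density one. Lemma 1 gives the statement about coverage.

(b) Near \(\theta_0\), complete \(\psi\) to a twice continuously differentiable coordinate system. Restricting \(r_n\) to this neighborhood changes \(q_n\) by \(o_P(1)\) in \(L^1\). In the new coordinates Condition 1 still holds, and \(r_n\) is multiplied by a continuous positive Jacobian. Condition 2 and the convergence \(\tau_n\to0\) hold with a constant multiple of \(w_n\). Apply (a). ∎

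**Proof of Theorem 3:** We use two standard facts. A statistic of a model that is differentiable in quadratic mean again has such a model, and its score is the conditional expectation of the original score (Le Cam and Yang, 1988; Pollard, 2013). Also, IID sampling from such a model is locally asymptotically normal (van der Vaart, 1998, Theorem 7.2).

(a) Put \(J_n=\operatorname{Var}(\Delta_n)\). The summary of \(n+m\) observations is a function of the independent summaries of the first \(n\) and the last \(m\). Hence

\[
(n+m)J_{n+m}\le nJ_n+mJ_m
\]

as quadratic forms. Fekete's subadditivity lemma, applied to each form, gives \(J_n\to J\).

Fix \(b\) and divide the sample into blocks of size \(b\), with at most one incomplete block. Let \(\mathcal G_{n,b}\) be generated by the block summaries, and put

\[
\Delta_{n,b}=n^{-1/2}E\Big\{\sum_{i\le n}\dot\ell(X_i)\,\Big|\,\mathcal G_{n,b}\Big\}.
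\]

Since \(S_n\) is \(\mathcal G_{n,b}\)-measurable, \(\Delta_n=E(\Delta_{n,b}\mid S_n)\). Therefore

\[
\lim_{n\to\infty}E|\Delta_{n,b}-\Delta_n|^2=\operatorname{tr}(J_b-J),
\]

which tends to zero as \(b\to\infty\). The central limit theorem gives \(\Delta_{n,b}\xrightarrow{d}N(0,J_b)\), and so \(\Delta_n\xrightarrow{d}N(0,J)\).

Fix \(h\). Let \(L_n\) be the full-data likelihood ratio of \(\theta_0+h/\sqrt n\) to \(\theta_0\). By contiguity, \(L_n\) is uniformly integrable and \(EL_n\to1\). The likelihood ratio on any sub-\(\sigma\)-field \(\mathcal G\) differs from \(E(L_n\mid\mathcal G)\) by at most \(1-EL_n\) in \(L^1\). The two standard facts, applied to the block summaries, give

\[
E(L_n\mid\mathcal G_{n,b})=\exp(h^T\Delta_{n,b}-\tfrac12h^TJ_bh)+o_P(1).
\]

Put \(Y_n(h)=\exp(h^T\Delta_n-\frac12h^TJh)\). If \(b_n\to\infty\) slowly enough, then \(L_n'=E(L_n\mid\mathcal G_{n,b_n})\) satisfies \(L_n'-Y_n(h)=o_P(1)\). Since \(Y_n(h)\) is a function of \(S_n\), for every \(M\) we have

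\[
E|E(L_n\mid S_n)-Y_n(h)\wedge M|\le E|L_n'-Y_n(h)\wedge M|\le E(L_n-M)_++o(1).
\]

Let \(M\to\infty\). Uniform integrability of \(L_n\) and tightness of \(\log Y_n(h)\) give the stated expansion.

(b) Let \(\tilde L_n(h)\) be the \(s\)-likelihood ratio in (a). For fixed \(h\) and \(R\), uniform integrability gives

\[
E\big[\mathbb I\{|\Delta_n|\le R\}\,|\tilde L_n(h)-Y_n(h)|\big]\to0.
\]

This expectation is at most \(1+e^{R|h|}\). By dominated convergence and tightness of \(\Delta_n\), we have \(\int_{B_M}|\tilde L_n-Y_n|\,dh=o_P(1)\) for every \(M\). Since \(r_n\) is flat, the rescaled output conditioned on \(B_M\) is within \(o_P(1)\) in \(L^1\) of the density proportional to \(Y_n\) on \(B_M\).

Suppose \(Je=0\) for a unit vector \(e\). Then \(e^T\Delta_n=o_P(1)\), so the disjoint balls \(B_M\) and \(B_M+3Me\) receive masses whose ratio tends to one. As \(M\) is arbitrary, this contradicts tightness. Hence \(J\) is nonsingular, and \(Y_n\) is proportional to the \(N(J^{-1}\Delta_n,J^{-1})\) density. Letting \(M\to\infty\) proves the total variation statement.

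Finally, \(d_n\) is unchanged by rescaling. Viewed from one of its own draws, the approximating normal density is centered at an \(N(0,J^{-1})\) vector. Viewed from the origin, it is centered at \(J^{-1}\Delta_n\), which has the same limit law. The density is an \(L^1\)-Lipschitz function of its center, so \(d_n\to0\). ∎

**Proof of Proposition 4:** (a) Draw \(\theta\) from \(\pi\) and the data from \(P_\theta\). By dominated convergence, \(n^{1/4}(\hat\theta_n-\theta)\to0\) in probability. We can therefore choose a scale \(w_n=o(n^{-1/4})\) with \(P(|\hat\theta_n-\theta|>w_n/2)\to0\).

The pairs \((\theta,S_n)\) and \((\theta_{\rm ACC},S_n)\) have the same law. So

\[
\int\tau_n(\theta)\pi(\theta)\,d\theta\le2P(|\hat\theta_n-\theta|>w_n/2)\to0.
\]

By Theorem 1, the positive part of \(N^{-1}\sum_{n\le N}\{d_n(\theta)-12\tau_n(\theta)\}\) tends to zero for almost every \(\theta\). Dominated convergence completes the proof.

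(b) Put \(L(\theta)=\tilde f_n(S_n;\theta)/\tilde f_n(S_n;\theta_0)\). By Theorem 3(a), whether or not \(J\) is singular, \(n^{p/2}\int L\pi\) is bounded away from zero in probability. For an event \(A\) determined by \(S_n\), we have \(E\{\mathbb I_AL(\theta)\}\le P_\theta(A)\). So for each \(\eta>0\) there is a constant \(C_\eta\) such that, for all large \(n\) and all \(A\) and \(w\),

\[
P(|\theta_{\rm ACC}-\theta_0|>w)\le\eta+P(A^c)+C_\eta n^{p/2}\int_{|\theta-\theta_0|>w}P_\theta(A)\pi(\theta)\,d\theta. \tag{A.8}
\]

Take \(w\le1\) and \(A=\{|\bar u-b(\theta_0)|\le cw/2\}\). If \(|\theta-\theta_0|>w\), then \(A\) implies

\[
|\bar u-b(\theta)|\ge(c/2)\min(1,|\theta-\theta_0|).
\]

The Marcinkiewicz–Zygmund inequality gives \(E_\theta|\bar u-b(\theta)|^k\le Cn^{-\gamma}\), where \(\gamma=\min(k/2,k-1)\). For \(k>p\), the last two terms of (A.8) are therefore at most a constant times

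\[
n^{-\gamma}w^{-k}+n^{p/2-\gamma}w^{p-k}.
\]

If \(k\ge2\), take \(w=M/\sqrt n\). The bound becomes \(M^{-k}+M^{p-k}\), which tends to zero as \(M\to\infty\).

If \(p=1\) and \(k>5/3\), we may assume \(k<2\). With \(w=n^{-a}\), the bound tends to zero when \(a<1-1/k\) and \((k-1)(1-a)>1/2\). Both hold for \(a\) slightly above \(1/4\). ∎
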